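\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\class}[1]{\ensuremath{\mathsf{#1}}}
\newcommand{\NP}{\class{NP}}
\newcommand{\PH}{\class{PH}}
\newcommand{\PSPACE}{\class{PSPACE}}
\newcommand{\EXP}{\class{EXPTIME}}
\newcommand{\NEXP}{\class{NEXPTIME}}
\newcommand{\EPR}{\mathrm{EPR}}
\newcommand{\LQ}{L_{\mathrm{QEALM}}}

\title{A Schaefer Theorem for Template Fragments of EPR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Horn, Krom and affine formulas lower the complexity of EPR (Effectively Propositional logic) by restricting connectives. The QEALM fragment of Chew, Janota, Ol\v{s}\'ak and Suda lowers it by restricting how literals share variables. We classify fragments that restrict both at once. A fragment is given by a set of templates, each an arbitrary Boolean combination of atoms with a prescribed sharing of variables. Unit clauses are always available, variables stand for tuples, and each atom may be confined to a list of argument patterns.

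For every finite set of templates, satisfiability is in the polynomial hierarchy or is complete for \PSPACE, \EXP\ or \NEXP, by a decidable criterion. For infinite sets of ordered templates (no repeated or permuted arguments), which suffice to express QEALM, it is in \PSPACE\ or is complete for \EXP\ or \NEXP. As a consequence, an ordered clausal fragment that allows all three-literal clauses on a common argument tuple either can be re-arranged into QEALM or is \NEXP-complete.
\end{abstract}

\section{Introduction}

Anyone who encodes a problem in logic wants to know what the form of the encoding will cost. In propositional logic, Schaefer's theorem~\cite{Sch78} gives the answer. In the presence of unit clauses, a finite set of Boolean relations is Horn, dual Horn, Krom or affine, or else its satisfiability problem is \NP-complete.

For EPR, the Bernays--Sch\"onfinkel fragment of first-order logic, the familiar picture is the same, one exponential higher. Satisfiability is \NEXP-complete in general~\cite{Lew80}, \EXP-complete for Horn clauses and \PSPACE-complete for Krom clauses~\cite{Pla84}. Chew, Janota, Ol\v{s}\'ak and Suda~\cite{CJOS26} showed that this picture is incomplete. Their fragment QEALM is also defined clause by clause, but it says nothing about connectives. It restricts the sharing of variables, which turns satisfiability into a two-player game as in Quantified Boolean Formulas (QBF), and it is \PSPACE-complete. This raises the question that Schaefer answered for propositional logic: \emph{which other clause-by-clause restrictions make EPR easier?}

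We answer it for fragments given by \emph{templates}, which fix both the Boolean form of a constraint and its sharing of variables (Definitions~\ref{def:language} and~\ref{def:problem}). We assume that unit clauses are available, that variables stand for tuples, and that each atom may be confined to a list of argument patterns. The set of templates may be any finite set, or any infinite set of \emph{ordered} templates. The two kinds of restriction cannot be classified separately: Example~\ref{ex:four} gives four fragments with the same Boolean relations and the same variable sharing that fall into four different cases.

The criterion is read from an implication graph whose edges record which arguments are passed on. Call a strongly connected component \emph{mobile} if some closed walk in it loses every argument. Each mobile component carries an ordinary set of Boolean relations, and the hardest of these sets determines the complexity (Table~\ref{tab:main}). A component that is not mobile may carry arbitrary relations, because it has an argument that the universal player of the QEALM game can fix. Every fragment outside the last row of the table is solved by one algorithm, which nests that game with Schaefer's algorithms.

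\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
Mobile components & Complexity & Example\\
\hline
none, finitely many templates & in \PH & finitely many QEALM templates\\
none & in \PSPACE & QEALM\\
at least one, all light & \PSPACE-complete & Krom, affine\\
all Schaefer, not all light & \EXP-complete & Horn\\
not all Schaefer & \NEXP-complete & 3CNF\\
\hline
\end{tabular}
\caption{The classification for ordered templates. Every finite set of templates can be made ordered. Schaefer and light sets of relations are defined in Section~\ref{sec:boolean}.}\label{tab:main}
\end{table}

\subsection{Related Work}

The closest work is~\cite{CJOS26}. Our Lemmas~\ref{lem:split} and~\ref{lem:universal} extend its existential and universal search, and its \PSPACE\ upper bound is a special case of Theorem~\ref{thm:main}. On the side of connectives, Allender et al.~\cite{ABISV09} refined Schaefer's theorem within polynomial time, and Marathe et al.~\cite{MHSR97} studied Schaefer's problems on hierarchically and periodically specified formulas. On the side of variables, particular subclasses of Dependency QBF have been analysed by restricting the dependency sets, the number of existential variables or the normal form of the matrix~\cite{SJWG19,FT23,CFJST25}. We know of no earlier classification of EPR that covers connectives and variable sharing together.

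Several of our tools come from elsewhere. The implication graph is that of Aspvall, Plass and Tarjan~\cite{APT79}, with labels added. Fixing a Horn part to its least model before solving the rest is the method used for q-Horn formulas~\cite{BCH90}. Lemma~\ref{lem:rank} adapts the ranking of queries of Dalvi and Suciu~\cite{DS12}, and our persistent positions resemble their separator variables. When signs play no role, as in Theorem~\ref{thm:qealm}, mobility is close to the notion of an inversion in a query~\cite{JS13}.

\subsection{Organisation}

Section~\ref{sec:prelim} defines the fragments. Section~\ref{sec:main} gives the criterion, proves inclusion (Lemma~\ref{lem:inclusion}) and hardness (Lemmas~\ref{lem:networks} and~\ref{lem:embed}), and concludes with the classification (Theorem~\ref{thm:main}). Section~\ref{sec:qealm} characterises QEALM (Theorem~\ref{thm:qealm}) and shows that detecting QEALM re-arrangeable problems, a question left open in~\cite{CJOS26}, is \NP-complete (Theorem~\ref{thm:rearrange}). It also shows that, unless $\EXP=\NEXP$, orderedness cannot be dropped for infinite sets of templates (Theorem~\ref{thm:ladner}).

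\section{Preliminaries}\label{sec:prelim}

An EPR sentence is a universal sentence without equality whose terms are variables and constants. By Herbrand's theorem it is satisfiable if and only if its grounding over $K$ is, for any finite non-empty set $K$ that contains its constants. A \emph{pattern} is a tuple of variables and constants, and stands for the set of its ground instances. Reductions are polynomial-time many-one.

\subsection{Boolean Relations}\label{sec:boolean}

Let $S\subseteq\{0,1\}^I$ and $J\subseteq I$. We write $\pi_JS$ for the projection of $S$ to $J$. A \emph{restriction} of $S$ to $J$ is a relation $S_b=\{h:(h,b)\in S\}$ with $b\in\{0,1\}^{I\setminus J}$. An \emph{implicate} of $S$ is a clause on distinct coordinates that is true throughout $S$. It is \emph{prime} if no proper subclause is an implicate. Equivalently, each of its literals has a \emph{witness}, a tuple of $S$ that satisfies this literal of the clause and no other. The relation $S$ is the conjunction of its prime implicates, and the prime implicates of $\pi_JS$ are those of $S$ that lie within $J$.

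A relation is \emph{Horn}, \emph{dual Horn} or \emph{Krom} if all its prime implicates are. Equivalently, it is closed under $\wedge$, $\vee$ or majority, respectively. It is \emph{affine} if it is closed under $x\oplus y\oplus z$. A clause with exactly one positive literal is \emph{definite}. A Horn relation is \emph{IHS} (implicative hitting set) if its definite prime implicates have at most two literals. \emph{Dual IHS} is defined by exchanging $0$ and $1$. A set $\Gamma$ of relations is
\begin{itemize}
\item \emph{Schaefer} if its members are all Horn, all dual Horn, all Krom or all affine;
\item \emph{light} if its members are all IHS, all dual IHS, all Krom or all affine.
\end{itemize}
Propositional satisfiability takes polynomial time in the Schaefer cases. In the light cases it comes down to reachability or to linear algebra modulo $2$, and takes space $O(\log^2N)$ on inputs of size $N$~\cite{ABISV09,BDHM92}.

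We say that $\Gamma$ \emph{defines} the relations obtainable from its members, constants and equality by conjunction and existential quantification. Schaefer~\cite{Sch78} proved that a set that is not Schaefer defines every Boolean relation. The next fact is also standard.

\begin{lemma}\label{lem:horn}
If $\Gamma$ is not light, then it defines the clause $x\wedge y\to z$ or its dual.
\end{lemma}
\begin{proof}
We may assume that $\Gamma$ is Schaefer and, by duality, Horn. Some member has a definite prime implicate with at least two negative literals. Project onto its coordinates and set all but two of the negated ones to $1$. This gives a Horn relation $S$ that contains $111$, $010$, $100$ and hence $000$, but not $110$. Now $x\to y$ is $S(1,x,y)$ if $101\in S$, and $S(x,y,x)$ otherwise. The required clause is $\exists u\,(S(x,y,u)\wedge(u\to z))$.
\end{proof}

\subsection{Fragments Given by Templates}

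Predicate symbols are divided into \emph{types}, each of which has an arity. The simplest choice is one type for each arity.

\begin{definition}[Language]\label{def:language}
A \emph{template} is an expression $R(\tau_1(\bar x_1),\dots,\tau_k(\bar x_k))$, where $R\subseteq\{0,1\}^k$, each $\tau_i$ is a type and $\bar x_i$ is a tuple of variables of the matching length. It is \emph{ordered} if no atom repeats a variable and any two atoms list their common variables in the same order. A \emph{language} is a set of templates that contains, for each of its types $\tau$, the unit templates $\tau(\bar x)$ and $\neg\tau(\bar x)$ with distinct variables $\bar x$. It is ordered if all its templates are.
\end{definition}

\begin{definition}[The Problem $\EPR(L)$]\label{def:problem}
Let $n\ge1$, and let each template variable stand for its own tuple of $n$ first-order variables. An \emph{instance} of a template is a sentence
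\[
\forall\bar x\;\big(g_1(\bar x_1)\wedge\dots\wedge g_k(\bar x_k)\to R(p_1(\bar x_1),\dots,p_k(\bar x_k))\big),
\]
together with finitely many unit clauses $g_i(\bar t)$, where the $\bar t$ are patterns. The $p_i$ are any predicate symbols of types $\tau_i$, and the \emph{guards} $g_i$ are fresh symbols. An \emph{$L$-problem} is a finite conjunction of instances of templates in $L$, with a common $n$. We write $\EPR(L)$ for the satisfiability problem of $L$-problems.
\end{definition}

Template variables thus range over $D=K^n$, and we identify a guard with the union of its patterns. An input lists the templates it uses, with each relation written as a clause or as a truth table. For infinite $L$, it is a promise that they belong to $L$.

Guards are how constants and repeated variables enter a constraint. Each guard sees only one atom, so it creates no new sharing. For clauses, guards only amount to allowing the implications $p(\bar t)\to q(\bar t)$ between predicates of one type. Indeed, a guarded positive literal $p_i$ can be replaced by a fresh unguarded $p'$, with $p'(\bar t)\to p_i(\bar t)$ for each pattern of $g_i$. For a negative literal the implications are reversed.

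\begin{example}[Schaefer Fragments]
Given a set $\Gamma$ of relations, take the template $E_k(x_1,\dots,x_k)\to S(A(x_1),\dots,A(x_k))$ for each $k$-ary $S\in\Gamma$. A unit makes the predicate of type $E_k$ true, and its guard can impose any sharing of variables. After padding arities, this language expresses every EPR problem built from the relations in $\Gamma$.
\end{example}

\begin{example}[QEALM]\label{ex:qealm}
A clause is QEALM~\cite{CJOS26} if, whenever a variable occurs in two of its literals, their argument lists agree up to and including its first occurrence. Let $\LQ$ have one type for each arity and consist of all ordered QEALM clauses. Every $\LQ$-problem is QEALM. Conversely, given a QEALM clause, take a template variable for each non-empty prefix of an argument list. Replace each list by the variables of its prefixes, and use the original list as its guard, with $n=1$. By the QEALM condition all guards give the same value to an original variable, so the ground instances are unchanged.
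\end{example}

\begin{lemma}[Ordering]\label{lem:rank}
From a finite language $L$ one can compute a finite ordered language $L^<$ such that $\EPR(L)$ and $\EPR(L^<)$ reduce to each other.
\end{lemma}
\begin{proof}
An $r$-tuple over a linear order can be written uniquely as $\bar b\circ\rho=(b_{\rho(1)},\dots,b_{\rho(r)})$, with $\bar b$ strictly increasing and $\rho:[r]\to[s]$ surjective. For each type $\tau$ of arity $r$ and each such $\rho$, introduce a type $\tau^\rho$ of arity $s$.

Let $T$ be a template and let $\beta$ map its variables to $\mathbb N$. Identify two variables whenever they occur in a common atom and have the same value under $\beta$. The $i$-th argument list becomes $\bar y_i\circ\rho_i$, with $\beta$ strictly increasing on $\bar y_i$. Put $T^\beta=R(\tau_1^{\rho_1}(\bar y_1),\dots,\tau_k^{\rho_k}(\bar y_k))$. These templates are ordered and finite in number, and they include all the units. They form $L^<$.

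Given an $L$-problem, order $D$ lexicographically and rename each ground atom $p(\bar b\circ\rho)$, with $\bar b$ strictly increasing, to $p^\rho(\bar b)$. Replace an instance of $T$ by instances of all $T^\beta$, with guards $\{\bar b\text{ strictly increasing}:\bar b\circ\rho_i\in g_i\}$. The grounding is unchanged up to the renaming. The order on $D$ is a union of polynomially many patterns, and patterns are intersected by unification. Each guard needs a constant number of intersections, so it has polynomial size.

Conversely, for $p$ of type $\tau^\rho$, read $p(\bar b)$ as an atom $p(\bar b\circ\rho)$ of type $\tau$. Replace an instance of $T^\beta$ by the instance of $T$ with guards $\{\bar b\circ\rho_i:\bar b\in g_i\}$. These guards enforce exactly the identifications made above.
\end{proof}

\section{Classifying the Template Fragments}\label{sec:main}

Throughout this section $L$ is an ordered language. Some arguments may be fixed during solving, so the criterion has to consider every choice of arguments that are still variable.

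\begin{definition}[Sorts and Pieces]
A \emph{sort} is a type together with a non-empty set of its positions, called \emph{live}. A \emph{signed sort} is a sort or the negation of one. A non-empty set $Y$ of variables of a template is \emph{connected} if the graph on $Y$ that joins variables occurring in a common atom is connected.

A \emph{piece} $(T,Y,I,S)$ consists of a template $T\in L$ with relation $R$, a connected set $Y$, a set $I$ of atoms that each contain a variable of $Y$, and a restriction $S$ of $R$ to $I$. An atom in $I$ has the sort whose live positions are those holding variables of $Y$.
\end{definition}

\begin{definition}[Implication Graph]
The vertices of $G(L)$ are the signed sorts. For every piece, every prime implicate of its relation and every ordered pair of distinct literals $l,l'$ in that implicate, there is an edge from the signed sort of $\neg l$ to that of $l'$. Its \emph{label} is the partial injection that sends a live position of $l$ to the position of $l'$ holding the same variable. The label of a walk is the composition of the labels of its edges.
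\end{definition}

Every edge $a\to b$ has a \emph{dual} $\neg b\to\neg a$ with the inverse label. We call the strongly connected components \emph{classes}. If $Q$ is a class then so is $\neg Q$, and $Q$ is \emph{balanced} if $Q=\neg Q$.

\begin{definition}[Mobile Classes and Their Relations]
A class $Q$ is \emph{mobile} if some closed walk in it has the empty label. The set $\Gamma_Q$ is formed as follows. Take any piece $(T,Y,I,S)$ and one literal on each atom of $I$, such that the signed sorts of all these literals lie in $Q$. Then $\Gamma_Q$ contains the relation that $S$ imposes on the truth values of these literals.
\end{definition}

The language $\LQ$ has no mobile class. Two atoms that share a variable of $Y$ have the same first variable from $Y$, so by connectedness all atoms of a piece do. Hence every label sends the first live position to the first live position.

\begin{example}\label{ex:four}
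Take unary types $A,B,N$ and a binary type $E$. Allow the units, all Horn clauses of at most three literals on atoms $A(x)$, and all dual Horn clauses of at most three literals on atoms $B(x)$. Add exactly one of the following templates. Theorem~\ref{thm:main} gives the last column.
\begin{center}
\begin{tabular}{lll}
Template & Mobile classes & Complexity\\\hline
$A(x)\wedge E(x,y)\to B(y)$ & none & in \PH\\
$N(x)\wedge E(x,y)\to N(y)$ & $\{N\}$, $\{\neg N\}$ & \PSPACE-complete\\
$A(x)\wedge E(x,y)\to A(y)$ & $\{A\}$, $\{\neg A\}$ & \EXP-complete\\
$B(x)\wedge E(x,y)\to A(y)$ & $\{A,\neg A,B,\neg B\}$ & \NEXP-complete
\end{tabular}
\end{center}
In the last row the walk $A\to\neg A\to\neg B\to B\to A$ has the empty label.
\end{example}

For $a$ in a class $Q$, call a live position of $a$ \emph{persistent} if the label of every walk in $Q$ starting at $a$ is defined on it. Let $F(a)$ be the set of these positions. The next lemma holds in any graph of signed sorts that is labelled in this way and closed under duals.

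\begin{lemma}[Persistence]\label{lem:persist}
Every edge $a\to b$ within $Q$ maps $F(a)$ bijectively onto $F(b)$. These sets are empty if and only if $Q$ is mobile. If $Q$ is balanced, then $F(a)=F(\neg a)$.
\end{lemma}
\begin{proof}
By definition the edge maps $F(a)$ injectively into $F(b)$. By strong connectivity all these sets have the same size, so the map is onto.

If $Q$ is mobile, the sets are clearly empty. Conversely, suppose they are empty, and take a walk in $Q$ with a non-empty label. Pick a position in the image of the label, and extend the walk by one whose label is undefined there. The image shrinks. Repeating this, and then returning to the start, gives a closed walk with the empty label.

If $Q$ is balanced, the dual of an edge $a\to b$ in $Q$ is also in $Q$. So $a\to b$ maps $F(\neg a)$ onto $F(\neg b)$. As this holds for every edge of $Q$, we get $F(\neg a)\subseteq F(a)$, and equality follows by symmetry.
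\end{proof}

\subsection{The Algorithm}

The algorithm works on problems in which some arguments and predicates have already been fixed.

\begin{definition}[System]
A \emph{system} $\Sigma$ over $D$ has finitely many types, each with one possibly empty set of live positions. Its predicate symbols take arguments only at the live positions. It is a finite conjunction of \emph{constraints}
\[
\forall Y\;\Big(g_1(\bar y_1)\wedge\dots\wedge g_k(\bar y_k)\to S\big((p_i(\bar y_i))_{i\in I}\big)\Big).
\]
Each constraint comes with a template $R(\tau_1(\bar x_1),\dots,\tau_k(\bar x_k))$ of $L$. Here $Y$ is a set of its variables, $\bar y_i$ is the part of $\bar x_i$ that lies in $Y$, and $I$ is a set of \emph{active} atoms. For $i\in I$, the symbol $p_i$ has type $\tau_i$, and $\bar y_i$ occupies exactly the live positions of $\tau_i$. The guards are arbitrary sets, which the algorithm accesses as oracles.
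\end{definition}

Constraints whose relation is all of $\{0,1\}^I$ are always discarded. We must control how $S$ is related to $R$, since projection can create implications that no piece provides. For example, projecting $r$ out of $p(x)=r=q(y)$ loses the fact that $p$ and $q$ are constant. The following invariant provides this control.

\begin{definition}[Admissible System]
A system is \emph{pure} if in each constraint $S$ is a restriction of $R$ to $I$. It is \emph{Horn-like} if a sign has been chosen for each type such that, when the chosen literals are read as positive, each constraint has the following properties:
\begin{enumerate}
\item $S$ is Horn;
\item for every $h\in S$, some Horn restriction $R'$ of $R$ to $I$ has the same tuples $\le h$ as $S$.
\end{enumerate}
An \emph{admissible} system is a system given as one of these two kinds.
\end{definition}

An $L$-problem is a pure system. Both kinds are preserved when $S$ is replaced by a restriction $S_b$. In the Horn-like case, given $h\in S_b$, take the relation $R'$ for $(h,b)$ and use $R'_b$.

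\paragraph{The existential move.}
A \emph{splitting} of $\Sigma$ is obtained as follows. First choose truth values for the predicates without live positions, restrict the relations accordingly, and remove their types. Then treat each constraint in one of two ways.
\begin{enumerate}
\item Delete it. This is allowed only if no assignment satisfies all its guards.
\item Let $Y_1,\dots,Y_m$ be the connected components of $Y$, and let $I_j$ be the set of active atoms that meet $Y_j$. Choose a maximal product $B_1\times\dots\times B_m\subseteq S$ of non-empty sets $B_j\subseteq\{0,1\}^{I_j}$. Replace the constraint by one constraint for each $j$ and each $b\in\prod_{j'\ne j}B_{j'}$, with variables $Y_j$ and relation $S_b$. Atoms that meet $Y_j$ keep their guards, and the other guards become true.
\end{enumerate}
When $S$ is a clause, the second option selects one component of it, as in~\cite{CJOS26}. Call a system \emph{connected} if every type has a live position, every $Y$ is connected, and every $I$ and $S$ is non-empty.

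\begin{lemma}[Splitting]\label{lem:split}
A system is satisfiable if and only if one of its splittings is. Splittings of an admissible system are connected and admissible.
\end{lemma}
\begin{proof}
By maximality, $B_j$ is the intersection of the relations $S_b$ introduced for $j$. So the new constraints say that the atoms in $I_j$ always take their values in $B_j$, and this implies the old constraint.

Conversely, take a model and use its values for the predicates without live positions. If a constraint cannot be deleted, the assignments satisfying its guards form a product of non-empty sets, one for each $Y_j$. Hence the value tuples taken by its active atoms in the model form a product of non-empty sets inside $S$. Enlarge it to a maximal one. The last claim holds because all new relations are non-empty restrictions of old ones.
\end{proof}

\paragraph{Separating one class.}
For a connected admissible system $\Sigma$, define $G(\Sigma)$ like $G(L)$, using the signed sorts of $\Sigma$ and its constraints in place of pieces. Fix a class $Q$ of $G(\Sigma)$ that no edge enters from outside. If $\Sigma$ is Horn-like, choose $Q$ to consist of positive vertices. This is possible because every edge into a positive vertex then starts at a positive vertex. We call $Q$ the \emph{first class}.

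A \emph{$Q$-literal} is a literal whose signed sort is in $Q$. The choice of $Q$ gives:
\begin{equation}\tag{$*$}
\text{if a prime implicate contains a $Q$-literal, its other literals are negations of $Q$-literals.}
\end{equation}
In each constraint, partition the active atoms whose types occur in $Q$ into \emph{blocks}. Take the finest partition in which every prime implicate with a $Q$-literal lies within one block. The system $\Sigma_Q$ has the types occurring in $Q$. It contains a copy of each constraint for each of its blocks $J$, with active atoms $J$ and relation $\pi_JS$.

The system $\Sigma'$ has the remaining types. If $Q$ is balanced, it is obtained by projecting each relation onto the remaining active atoms. If $Q$ is unbalanced, read the $Q$-literals as positive. By $(*)$, $\Sigma_Q$ is then Horn. When it is satisfiable, let $M$ be its least model, and obtain $\Sigma'$ by substituting $M$ into $\Sigma$. Explicitly, a constraint is replaced by one constraint for each assignment $b$ to the atoms in its blocks. That constraint has relation $S_b$, and the guard of each such atom $i$ also requires that $p_i(\bar y_i)$ has value $b_i$ in $M$.

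\begin{lemma}[Separation]\label{lem:separate}
$\Sigma$ is satisfiable if and only if $\Sigma_Q$ and $\Sigma'$ are. If $Q$ is balanced, both are pure. Otherwise $\Sigma_Q$ is Horn-like and $\Sigma'$, when defined, is admissible.
\end{lemma}
\begin{proof}
\textbf{Balanced case.} By the choice of $Q$, the system $\Sigma$ is pure. Every literal on a block is a $Q$-literal, so a prime implicate that meets a block lies within it. Thus each $S$ is the product of its projections onto the blocks and onto the remaining atoms. Since $S$ is non-empty, these projections are also restrictions. The two systems share no predicates, and the claims follow.

\textbf{Unbalanced case.} A model of $\Sigma'$ together with $M$ satisfies $\Sigma$. Conversely, a model of $\Sigma$ satisfies $\Sigma_Q$, so it lies above $M$ on the types of $Q$. Lower it to $M$ on those types. Prime implicates with a $Q$-literal hold because $M$ satisfies $\Sigma_Q$. The others mention these types only negatively, so they stay true. Hence $\Sigma'$ is satisfiable. It is admissible because its relations are restrictions of those of $\Sigma$.

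It remains to check property~2 for $\Sigma_Q$. Let $J$ be a block and $h\in\pi_JS$, and pick $(h,z)\in S$. By $(*)$, each prime implicate of $S$ has at most one positive literal on $J$, so $S_z$ is Horn. Clearly $S_z\subseteq\pi_JS$. Now let $h'\le h$ be in $\pi_JS$. The tuple $(h',z)$ satisfies the prime implicates with a positive literal on $J$, since they lie within $J$. It satisfies the others since $(h,z)$ does. So $S_z$ and $\pi_JS$ have the same tuples $\le h$. If $\Sigma$ is pure, $S_z$ is the required restriction of $R$. If $\Sigma$ is Horn-like, take the relation $R'$ for $(h,z)$ and use $R'_z$.
\end{proof}

The model $M$ is never stored. A positive ground literal holds in $M$ exactly when $\Sigma_Q$ together with its negation is unsatisfiable, and this negation is a unit constraint with a one-element guard. Below, $\Delta$ stands for $\Sigma_Q$ with at most one such unit added. It is still admissible.

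\paragraph{The universal move.}
Suppose that $Q$ is not mobile in $G(\Sigma)$. By Lemma~\ref{lem:persist}, each type in $Q$ has a well-defined set of persistent positions, and these sets have a common size $r\ge1$.

\begin{lemma}[Instantiation]\label{lem:universal}
In each constraint of $\Delta$, all active atoms have the same tuple $\bar z$ of variables at their persistent positions. For $\bar d\in D^r$, let $\Delta[\bar d]$ result from substituting $\bar d$ for $\bar z$ in each constraint and making the persistent positions no longer live. Then each $\Delta[\bar d]$ is admissible, and $\Delta$ is satisfiable if and only if every $\Delta[\bar d]$ is.
\end{lemma}
\begin{proof}
In a prime implicate with a $Q$-literal, each other atom is joined to that literal by an edge within $Q$. By Lemma~\ref{lem:persist} the two atoms have the same set of variables at their persistent positions. As the template is ordered, they have the same tuple. Blocks are connected by such implicates, which proves the first claim.

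So all atoms in a ground constraint have the same values $\bar d$ at their persistent positions. The grounding of $\Delta$ is therefore the union of the groundings of the $\Delta[\bar d]$, on disjoint sets of atoms. Admissibility is preserved because the relations do not change.
\end{proof}

\paragraph{Mobile classes.}
If $Q$ is mobile we solve the grounding of $\Delta$ directly. Admissibility lets us transfer the hypothesis on $L$ to this grounding.

\begin{lemma}[Transfer]\label{lem:transfer}
If $Q$ is mobile in $G(\Sigma)$, then it is contained in a mobile class $Q^*$ of $G(L)$. If $\Gamma_{Q^*}$ is Schaefer, or light, then so is the set of relations of $\Delta$.
\end{lemma}
\begin{proof}
Every edge within $Q$ comes from a prime implicate of a relation of $\Sigma_Q$. If $Q$ is balanced, then $\Delta=\Sigma_Q$ is pure, so its constraints are pieces. Hence these edges belong to $G(L)$, with the same labels, and the relations belong to $\Gamma_{Q^*}$.

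If $Q$ is unbalanced, the edges within it come from definite prime implicates. Let $C$ be a definite prime implicate of a relation $S$ of $\Sigma_Q$. Let $h\in S$ be a witness for its positive literal, so that $h$ is $1$ on all coordinates of $C$. Take a Horn restriction $R'$ of $R$ with the same tuples $\le h$ as $S$. If $t$ lies in one of $S$ and $R'$, then $t\wedge h$ lies in both, and it agrees with $t$ on the coordinates of $C$. So $S$ and $R'$ have the same projection onto these coordinates, and $C$ is a prime implicate of $R'$. Since $R'$ is the relation of a piece, the edges within $Q$ again belong to $G(L)$, and $R'\in\Gamma_{Q^*}$.

In this case the relations of $\Delta$ are Horn, and hence Schaefer. Suppose some $C$ as above has three or more literals. Then $R'$ is not Krom, IHS or dual IHS. Nor is it affine, since a relation closed under $\wedge$ and $x\oplus y\oplus z$ is closed under the majority function $xy\oplus yz\oplus zx$. So if $\Gamma_{Q^*}$ is light, all relations of $\Delta$ are IHS.
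\end{proof}

Algorithm~\ref{alg:solve} combines these steps.

\begin{algorithm}[h]
\DontPrintSemicolon
\SetKwProg{Fn}{Function}{:}{}
\Fn{\textup{\texttt{Solve}}$(\Sigma_0)$}{
  \For{each splitting $\Sigma$ of $\Sigma_0$}{
    \lIf{$\Sigma$ has no types}{\Return SAT}
    $Q\gets$ the first class of $\Sigma$\;
    \If{\textup{\texttt{SolveClass}}$(Q,\Sigma_Q)=\mathrm{SAT}$}{
      \tcp{the guards of $\Sigma'$ evaluate $M$ by calling SolveClass}
      \lIf{\textup{\texttt{Solve}}$(\Sigma')=\mathrm{SAT}$}{\Return SAT}
    }
  }
  \Return UNSAT\;
}
\Fn{\textup{\texttt{SolveClass}}$(Q,\Delta)$}{
  \lIf{$Q$ is mobile}{\Return the answer for the grounding of $\Delta$}
  \For{$\bar d\in D^r$}{
    \lIf{\textup{\texttt{Solve}}$(\Delta[\bar d])=\mathrm{UNSAT}$}{\Return UNSAT}
  }
  \Return SAT\;
}
\caption{Satisfiability of admissible systems}\label{alg:solve}
\end{algorithm}

\begin{lemma}[Correctness and Inclusion]\label{lem:inclusion}
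Algorithm~\ref{alg:solve} decides $\EPR(L)$. Moreover, $\EPR(L)$ is
\begin{enumerate}
\item in \EXP\ if $\Gamma_Q$ is Schaefer for every mobile class $Q$ of $G(L)$;
\item in \PSPACE\ if $\Gamma_Q$ is light for every mobile class $Q$ of $G(L)$;
\item in \PH\ if $L$ is finite and $G(L)$ has no mobile class.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mu(\Sigma)$ be the number of types of $\Sigma$ plus the total number of their live positions. The systems $\Sigma'$ and $\Delta$ have disjoint sets of types, and instantiation removes a live position. So
\[
\mu(\Sigma')+\mu(\Delta[\bar d])<\mu(\Sigma_0),
\]
where the second term is absent if $Q$ is mobile. Termination and correctness follow by induction on $\mu$ from Lemmas~\ref{lem:split}--\ref{lem:universal}.

\textbf{Size of the systems.} Give a constraint with $k$ active atoms the weight $\max(k,1)$ if it is written as a clause, and $\max(k,1)\,2^k$ if it is written as a truth table. Each operation replaces it by constraints on one subset $I_1$ of its active atoms, or on disjoint non-empty subsets $I_1,I_2,\dots$. There are at most $2^{k-|I_j|}$ new constraints on $I_j$. For a clause there is at most one, and it is a clause. So the total weight never increases, except by one unit constraint per level of recursion. Hence all systems have polynomial size, not counting their guards.

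A splitting is described by polynomially many bits, and is checked by polynomial-time tests and one universal quantification over assignments. The graph $G(\Sigma)$, its first class and the relations of the new systems are computable in polynomial time. So are the persistent positions, by reachability among pairs of a vertex and a position. The grounding of $\Delta$ has exponential size, and each of its bits is computable in polynomial space from the guards. By Lemma~\ref{lem:transfer}, a mobile class is therefore solved in exponential time in case~1 and in polynomial space in case~2. In case~3 no mobile class occurs.

\textbf{Time and space.} Let $t(\mu)$ and $s(\mu)$ bound the time and space of a call of measure at most $\mu$, with queries to its own guards answered by an oracle. A guard query made by a subcall costs its caller one guard query and at most one call of \texttt{SolveClass}. So, for one polynomial $q$ in the size of the input, in cases~1 and~2 respectively,
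\[
t(\mu)\le 2^{q}\max_{\mu_1+\mu_2<\mu}t(\mu_1)\,t(\mu_2),
\qquad
s(\mu)\le q+\max_{\mu_1+\mu_2<\mu}\big(s(\mu_1)+s(\mu_2)\big).
\]
With $t(0)\le2^q$ and $s(0)\le q$, this gives $t(\mu)\le2^{(2\mu+1)q}$ and $s(\mu)\le(2\mu+1)q$. The guards of the input are evaluated in polynomial time.

\textbf{The polynomial hierarchy.} In case~3 we show by induction on $\mu$ that satisfiability at measure at most $\mu$ lies in a fixed level of \PH\ relative to the guards. The function \texttt{SolveClass} is a universal quantification over calls of smaller measure. So it, and with it $M$, lies in such a level. By induction, $\texttt{Solve}(\Sigma')$ lies in a fixed level relative to $M$ and the guards, and hence in a fixed level relative to the guards. Guessing and checking the splitting adds at most two more quantifiers. Since $L$ is finite, $\mu$ is bounded by a constant.
\end{proof}

\subsection{Hardness}

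A mobile class can carry a truth value from any tuple to any other. We use this to simulate problems of the following form.

\begin{definition}[Network]
A \emph{$\Gamma$-network} is an EPR problem over the constants $0,1$ whose predicates have a common arity $n$. It consists of unit clauses, \emph{local constraints} $S(v_1(\bar t),\dots,v_k(\bar t))$ with $S\in\Gamma$, and \emph{links} $u(\bar s)\leftrightarrow v(\bar t)$ in which the patterns $\bar s$ and $\bar t$ contain the same variables.
\end{definition}

\begin{lemma}\label{lem:networks}
Let $\Gamma$ be finite. Satisfiability of $\Gamma$-networks is \PSPACE-hard. It is \EXP-hard if $\Gamma$ is not light, and \NEXP-hard if $\Gamma$ is not Schaefer.
\end{lemma}
\begin{proof}
We check that the usual machine encodings have this form. For a deterministic polynomial-space machine, take a predicate for each state and head position, whose arguments are the tape in binary. A transition changes only the scanned cell, so it is a link. We may assume that there is a single rejecting configuration and that it has no successor. Units make it false and make the initial configuration true. Each configuration has at most one successor, so these two are connected by links exactly when the machine rejects.

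For a machine running in time $2^m$, let the arguments be the row and column of a cell of its tableau, in binary. Take a predicate for each possible cell content. The successor relation is a union of $O(m)$ pairs of patterns $(\bar z\,0\,1^j,\ \bar z\,1\,0^j)$. So links can copy the contents of neighbouring cells into fresh predicates at each cell. An interval is a union of $O(m)$ patterns, so units can fix the first row and the borders, and forbid the rejecting state. The remaining Cook--Levin conditions are local constraints. For a deterministic machine it suffices to use definite Horn clauses, which derive the content of a cell from the three cells above it.

A local constraint whose relation is defined by $\Gamma$ can be replaced by its definition, using fresh predicates at the same arguments. So Schaefer's definability result gives the third claim, and Lemma~\ref{lem:horn} gives the second. For the dual clause, negate all predicates.
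\end{proof}

\begin{lemma}[Hardness]\label{lem:embed}
If $Q$ is a mobile class of $G(L)$ and $\Gamma\subseteq\Gamma_Q$ is finite, then satisfiability of $\Gamma$-networks reduces to $\EPR(L)$.
\end{lemma}
\begin{proof}
Let $D=\{0,1\}^n$. By adding fresh predicates and links, we may assume that each predicate occurs at most once among all the local constraints. For each relation in $\Gamma$, fix a piece and literals that put it in $\Gamma_Q$. Give each predicate the signed sort of the coordinate in which it occurs, or a fixed member of $Q$ if there is none. We represent $v(e)$ by a literal $v[e]$ of that type and sign, with $e$ at all live positions and $0^n$ elsewhere. A unit clause becomes a guarded instance of a unit template.

\textbf{Placing a piece.} Let $(T,Y,I,S)$ be a piece. Suppose we are given predicates for the atoms in $I$, and patterns $\bar t_y$ for $y\in Y$ that all contain the same variables. Form an instance of $T$ as follows. Atoms outside $I$ get fresh predicates, which units fix to the constants that restrict $R$ to $S$. Each atom is guarded by a single pattern, obtained by replacing each $y\in Y$ by $\bar t_y$ and every other variable by $0^n$.

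Take an assignment that satisfies all these guards. Each atom that meets $Y$ determines a ground substitution $w$ for the variables of the patterns. Atoms sharing a variable of $Y$ determine the same $w$, and $Y$ is connected. So the assignments satisfying the guards are exactly those with $y=\bar t_yw$ for a single $w$ and with $0^n$ outside $Y$. The instance imposes $S$ once for each $w$. For every atom in $I$, different $w$ give different ground atoms.

\textbf{Local constraints.} Place the chosen piece with $\bar t_y=\bar t$ for all $y$. This imposes the required relation on $v_1[\bar t\,],\dots,v_k[\bar t\,]$.

\textbf{Links.} Consider $u(\bar s)\leftrightarrow v(\bar t)$. As $Q$ is mobile, there is a walk $a_0\to\dots\to a_m$ with the empty label from the signed sort of $u$ to that of $v$. Only finitely many such walks are needed, so we fix them in advance. Let $O_0$ be the set of live positions of $a_0$, and let $O_j$ be its image after $j$ edges. Thus $O_m=\emptyset$.

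Let $l_j$ be a literal of signed sort $a_j$, with $\bar s$ at the positions in $O_j$, with $\bar t$ at the other live positions, and with $0^n$ elsewhere. Use $l_0=u[\bar s]$ and $l_m=v[\bar t\,]$, and fresh predicates in between. Place the piece of the $j$-th edge, giving $\bar s$ to the variables at the positions $O_{j-1}$ of its source atom and $\bar t$ to the rest of $Y$. Its source and target atoms then have the arguments of $l_{j-1}$ and $l_j$, and we give them those predicates. Its other atoms in $I$ get fresh predicates.

The prime implicate behind this edge has the form $\neg l_{j-1}\vee l_j\vee C$. Add units that make the literals of $C$ false. For each $w$, the piece now enforces $l_{j-1}w\to l_jw$. The witnesses for the literals $\neg l_{j-1}$ and $l_j$ show that it can be satisfied when $l_{j-1}w$ and $l_jw$ are both false and when they are both true. The fresh ground atoms are different for different $w$. So the whole walk enforces $u[\bar s]\to v[\bar t\,]$, and can be satisfied whenever $u[\bar s]\leftrightarrow v[\bar t\,]$ holds. Together with a second walk from $v$ to $u$, it expresses exactly the link.
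\end{proof}

We can now state the classification.

\begin{theorem}\label{thm:main}
Let $L$ be an ordered language, finite or infinite, and let $Q$ range over the mobile classes of $G(L)$.
\begin{enumerate}
\item If some $\Gamma_Q$ is not Schaefer, then $\EPR(L)$ is \NEXP-complete.
\item If every $\Gamma_Q$ is Schaefer and some $\Gamma_Q$ is not light, then $\EPR(L)$ is \EXP-complete.
\item If there is a mobile class and every $\Gamma_Q$ is light, then $\EPR(L)$ is \PSPACE-complete.
\item If there is no mobile class, then $\EPR(L)$ is in \PSPACE, and it is in \PH\ when $L$ is finite.
\end{enumerate}
For every finite language $L$, ordered or not, $\EPR(L)$ is in \PH\ or is complete for \PSPACE, \EXP\ or \NEXP, according to the case that applies to $L^<$. This case is computable from $L$.
\end{theorem}
\begin{proof}
Guessing a ground interpretation puts $\EPR(L)$ in \NEXP. The other upper bounds are Lemma~\ref{lem:inclusion}. A set that is not Schaefer, or not light, has a finite subset with the same property. So the lower bounds follow from Lemmas~\ref{lem:networks} and~\ref{lem:embed}. The last two claims follow from Lemma~\ref{lem:rank}, since $G(L^<)$ and its sets $\Gamma_Q$ are finite and computable, and mobility is decided by Lemma~\ref{lem:persist}.
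\end{proof}

Finiteness is needed for the \PH\ bound in case~4 unless $\PH=\PSPACE$, because $\LQ$ has no mobile class and is \PSPACE-complete~\cite{CJOS26}. The theorem also gives \PSPACE\ fragments that mix the known ones.

\begin{example}
Allow arbitrary clauses on atoms $A(x)$. Also allow the clauses $\neg E(x,y,z)\vee\pm B(x,y)\vee\pm B(x,z)$ with any signs, extended by any number of literals on atoms $A(x)$. These clauses need not be Horn, Krom or QEALM. Edges between sorts whose first position is live preserve that position, and no edge joins such a sort to any other kind. The only mobile class consists of $B$ and $\neg B$ with just the second position live. Its relations are Krom, so the fragment is \PSPACE-complete.
\end{example}

\section{QEALM and the Limits of the Classification}\label{sec:qealm}

QEALM leaves the connectives free. The classification shows that, among ordered clausal languages that do so, it is the only way to avoid \NEXP-hardness.

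\begin{theorem}\label{thm:qealm}
Let $L$ be an ordered language of clauses that contains, for each type $\tau$, all three-literal clauses on the atoms $\tau(\bar x),\tau(\bar x),\tau(\bar x)$. If the positions of each type can be permuted so that every template becomes QEALM, then $\EPR(L)$ is in \PSPACE. Otherwise it is \NEXP-complete. In particular, adding to $\LQ$ any ordered clause over its types that is not QEALM gives a \NEXP-complete fragment.
\end{theorem}
\begin{proof}
In the first case the permuted language has no mobile class, by the argument given for $\LQ$. So Theorem~\ref{thm:main} applies.

In general, the three-literal clauses give edges $a\to\neg a$ for all signed sorts $a$. Hence every class is balanced, and every $\Gamma_Q$ contains all three-literal clauses. If some class is mobile, $\EPR(L)$ is therefore \NEXP-complete. Suppose that none is. We construct the permutations. Note that every edge $a\to b$ lies within a class, because of the walk $b\to\neg b\to\neg a\to a$.

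For a type $\tau$, let $P_0$ be the set of all its positions. While $P_j\neq\emptyset$, let $F_j$ be the set of persistent positions of the sort $(\tau,P_j)$, and put $P_{j+1}=P_j\setminus F_j$. Each \emph{layer} $F_j$ is non-empty by Lemma~\ref{lem:persist}. List the positions layer by layer, keeping the old order inside each layer.

Take two atoms of a template. Suppose that their first $j$ layers hold the same tuples of variables, and that they share a further variable. Let $Y$ be the set of their variables outside those layers. This set is connected. Making all other literals of the template false gives a piece whose relation is a two-literal clause, and hence an edge between the two atoms. Their live positions are those outside the first $j$ layers. By Lemma~\ref{lem:persist} and orderedness, their next layers hold the same tuple. By induction, the common variables of the two atoms form a common prefix. So the template has become QEALM.

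Finally, $\LQ$ contains $\tau(x_1,\dots,x_r)\vee\tau(x_1,\dots,x_j,y_{j+1},\dots,y_r)$ for all $j<r$. Only the identity permutation keeps all these templates QEALM.
\end{proof}

An individual EPR problem is \emph{QEALM re-arrangeable}~\cite{CJOS26} if permuting the arguments of each predicate can make all its clauses QEALM. Here constants must be aligned as well, and this makes the permutations hard to find.

\begin{theorem}\label{thm:rearrange}
Deciding whether a set of EPR clauses is QEALM re-arrangeable is \NP-complete.
\end{theorem}
\begin{proof}
The permutations are a certificate. For hardness we use the \NP-completeness of deciding whether the edges of a tripartite graph can be partitioned into triangles~\cite{Col84}. We may assume that there are $m$ edges between each two of the parts $A,B,C$. Take predicates $p_{AB},p_{BC},p_{CA}$, each with one position for every edge between its two parts and one extra position.

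For each predicate $p$, the clause $p(y_1,\dots,y_m,x)\vee p(y_1,\dots,y_m,x')$ is QEALM exactly when the extra position comes last. Add $p_{AB}(\bar b,x)\vee p_{BC}(\bar b',x)$, where each edge position holds a constant naming the end of that edge in $B$. Add the corresponding clauses for $C$ and $A$. With $x$ last, these three clauses are QEALM exactly when, for every $i$, the $i$-th edges of the three predicates form a triangle.
\end{proof}

Theorem~\ref{thm:main} covers all languages that are finite or ordered. Some such assumption is necessary.

\begin{theorem}\label{thm:ladner}
If $\EXP\neq\NEXP$, there is an infinite language $L$ such that $\EPR(L)$ is neither in \EXP\ nor \NEXP-hard.
\end{theorem}
\begin{proof}
Let $L_r$ have one type $\tau_r$ of arity $r$. It contains the units, all three-literal clauses on $\tau_r(\bar x)$, and $\tau_r(\bar x)\leftrightarrow\tau_r(\bar x\circ\rho)$ for every permutation $\rho$. A finite union of these languages is in \EXP. Its groundings fall into independent parts, one for each type and multiset of arguments, and each part has polynomially many atoms.

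A union of all but finitely many $L_r$ is \NEXP-hard. To see this, take the tableau network of Lemma~\ref{lem:networks} over three-literal clauses. Write the constants $0$ and $1$ as $01$ and $10$, write each variable $z$ as two variables $zz'$, and pad with constants to an available arity. Satisfiability is unchanged: in one direction ignore every second argument and the padding, and in the other restrict to correctly coded tuples. The two sides of each link now differ by a permutation of positions. So the result is an $L_r$-problem with $n=1$.

We construct $L$ as a union of languages $L_r$ in stages, each of which includes or excludes finitely many $r$. Stage $2i$ treats the $i$-th exponential-time machine. The union of the $L_r$ not yet excluded is \NEXP-hard, so the machine errs on one of its problems. Include the arities used by that problem.

Stage $2i+1$ treats the $i$-th polynomial-time function as a candidate reduction from a fixed \NEXP-complete set. The language included so far is in \EXP. So on some input the function returns either a problem of that language with the wrong answer, or a string that is not a problem of that language. In the second case, exclude all undecided arities that the string mentions. The limit language defeats every machine and every reduction.
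\end{proof}

\section{Conclusion}

For finite or ordered template languages, the game behind QEALM is what has to be added to Schaefer's classes to classify EPR. Persistent arguments can be handed to the universal player. Where no argument persists, truth values can be moved freely between tuples, and Schaefer's theorem applies one exponential higher.

Three questions remain. The first is the exact complexity within case~4 of Theorem~\ref{thm:main}, where we give only upper bounds. The second is whether the classification survives without unit clauses or without guards, both of which the hardness proof uses. The third is how often benchmark problems have only light mobile classes, and whether a prover can exploit this.

\end{document}
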